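# Optimal Calibration of Shrinkage Priors under an Unknown Covariance Structure

Claude

*Autonomous unpublished manuscript*

## Abstract

The shrinkage predictors of Banerjee, Mukherjee and Paul use a prior with covariance $\tau\Sigma^\beta$, where the $n\times n$ noise covariance $\Sigma$ is seen only through an auxiliary Wishart matrix $S$. We determine how well $(\tau,\beta)$ can be learned when the degrees of freedom of $S$ are proportional to $n$. For an arbitrary nondegenerate limiting spectrum, we prove that the rotation invariant experiment is locally asymptotically normal and identify its Fisher information. The optimal variance for $\beta$ is always strictly above the classical bound that treats $\Sigma$ as a nuisance parameter. One-step estimators built from the quadratic forms $X^TS^aX$ show that the new bound is sharp. For $K$ equal spikes, we find the minimax risk for $\beta$ up to constants, uniformly across the phase transition. Consistent calibration is possible exactly when $K\to\infty$ above the transition, $K\gg n^{2/5}$ at it, and $K\gg n^{1/2}$ below it.

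**Keywords:** empirical Bayes, non-exchangeable priors, local asymptotic normality, spiked covariance, phase transition

## 1. Introduction

Shrinkage prediction of correlated quantities requires a covariance and a prior. Banerjee et al. (2021) tie the two together by giving the unknown mean a Gaussian prior with covariance $\tau\Sigma^\beta$. The shape $\beta$ governs how differently the dominant directions of $\Sigma$ and the remaining directions are shrunk. Their procedure, CASP, corrects for the error made in estimating $\Sigma$ from side information. Its guarantees take $(\tau,\beta)$ as given, while in applications the pair is tuned from the data.

We ask how accurately this tuning can be done. The shape describes how the signal is spread over the eigenvectors of $\Sigma$, and in high dimensions those eigenvectors cannot be estimated consistently. Integrating them out gives a likelihood that is an integral over the orthogonal group involving two noncommuting data matrices. It is not evident how much information this likelihood retains, or which statistics carry it.

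Earlier work treats neighboring problems. When the relevant matrix is observed, the task is variance component estimation or parametric empirical Bayes (Bonnet et al., 2015; Dicker and Erdogdu, 2017; Lee and Deb, 2026). The case $\beta=2$ is the Gaussian model for genetic summary statistics with a reference panel (Bulik-Sullivan et al., 2015; Ning et al., 2020). There, consistency or asymptotic normality is known for particular estimators (Xue and Zhao, 2023; Azriel et al., 2025). Ledoit and Péché (2011) and Donoho et al. (2018) find optimal equivariant estimators of $\Sigma$ itself. Onatski et al. (2013) analyze the likelihood of the sample eigenvalues under a single spike. To our knowledge, no sharp lower bound is available for hyperparameters when the eigenvectors must be learned from $S$.

We give two sets of results.

1. For a general spectrum we find the exact efficiency bound (Theorems 1A and 2A). The main step shows that the score of the integrated likelihood is asymptotically a quadratic form $X^Tg(S)X$. No separation or edge regularity of the spectrum is needed.
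2. In the spiked model we find the minimax rate for $\beta$ (Theorems 1B and 2B). The result covers any number $K\le n/2$ of spikes, at any distance from the phase transition of Baik et al. (2005) and Paul (2007).

Section 2 describes the model. Sections 3 and 4 treat general and spiked spectra, and Section 5 discusses limitations. All proofs are in Appendix A.

## 2. Predictive model

### 2.1 Past observations and side information

Taking the prior location to be known and equal to zero, we observe independent $X$ and $S$ with
$$X\mid\theta\sim N_n(\theta,\Sigma),\qquad \theta\sim N_n(0,\tau\Sigma^\beta),\qquad mS\sim \mathrm{Wishart}_n(m,\Sigma).$$
We allow $m<n$. The hyperparameter $\vartheta=(\tau,\beta)$ lies in a compact rectangle $\Theta=T_0\times B_0\subset(0,\infty)\times[0,\infty)$ with nonempty interior. Marginally,
$$X\sim N_n(0,J),\qquad J=j_\vartheta(\Sigma),\qquad j_\vartheta(t)=t+\tau t^\beta .$$
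Under quadratic loss, the Bayes predictor of a future observation with mean $\theta$ is $\tau\Sigma^\beta J^{-1}X$. Calibrating $\vartheta$ therefore amounts to learning the shrinkage weights $\tau t^\beta/j_\vartheta(t)$.

### 2.2 Calibration under unknown eigenvectors

Risks are maximized over the orbit $\mathcal O(\Sigma)=\{U\Sigma U^T:U\text{ orthogonal}\}$. Our lower bounds thus apply even to estimators that know the eigenvalues of $\Sigma$.

Write $S=V\Lambda V^T$, where $\Lambda=\mathrm{diag}(\lambda_1\ge\dots\ge\lambda_n)$ and $V$ is drawn uniformly from the orthogonal matrices with this property. Put $x=V^TX$, and let $P_\vartheta$ be the law of $(\Lambda,x)$.

**Lemma 1.** *Given $\Lambda$, the matrix $V$ has density proportional to $\exp\{-\frac m2\mathrm{tr}(\Lambda V^T\Sigma^{-1}V)\}$ with respect to Haar measure. For every estimator based on $(X,S)$, there is a randomized estimator based on $(\Lambda,x)$ whose risk at each $\vartheta$ is the Haar average of the original risk over $\mathcal O(\Sigma)$.*

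## 3. Efficient calibration for a general spectrum

### 3.1 The information bound

**A1 Asymptotic regime:** $\rho_n=n/m\to\rho\in(0,\infty)$.

**A2 Spectrum:** The eigenvalues of $\Sigma$ lie in a given interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. Their empirical distribution $H_n$ converges weakly to a law $H$ that is not a point mass.

Let $F$ be the limiting spectral distribution of $S$, and let $\|g\|$ be the norm of a function in $L^2(F)$. Let $\mathcal G$ be the class of bounded Lipschitz functions. For $h\in\mathbb R^2$, write $\dot J_h$ for the derivative of $J$ in the direction $h$. For $g,g'\in\mathcal G$ the following limits in probability exist:
$$\langle g,g'\rangle=\lim\frac{\mathrm{tr}\{g(S)Jg'(S)J\}}{2n},\qquad L_h(g)=\lim\frac{\mathrm{tr}\{g(S)\dot J_h\}}{2n}.\tag{1}$$
The eigenvalues of $J$ are bounded above and below, so $\langle g,g\rangle\asymp\|g\|^2$ and $|L_h(g)|\le C\|g\|$. Both forms therefore extend to $L^2(F)$.

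**Definition 1** (Calibration information). *Let $g_h^*\in L^2(F)$ be the unique function with $\langle g_h^*,g\rangle=L_h(g)$ for all $g$. The symmetric $2\times2$ matrix $I_*$ is defined by*
$$h^TI_*h=\langle g_h^*,g_h^*\rangle=\sup_{g\neq0}\frac{L_h(g)^2}{\langle g,g\rangle}.$$

For comparison, when $\Sigma$ is known the information per coordinate is $I_0=\frac12\int j_\vartheta^{-2}\,\nabla j_\vartheta\nabla j_\vartheta^T\,dH$, where $\nabla$ is the gradient in $\vartheta$.

The matrix $I_*$ measures what can be extracted from the statistics
$$\Delta_{n,\vartheta}(g)=\frac{X^Tg(S)X-\mathbb E_\vartheta X^Tg(S)X}{2\sqrt n}.$$
The next lemma shows that other functions of the data add nothing to first order. Let $\bar s_\vartheta$ be the score of $P_\vartheta$.

**Lemma 2.** *Assume **A1** and **A2**, fix $h$, and let $\vartheta_n\to\vartheta$. There is a constant $C$ such that, for all $g\in\mathcal G$,*
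$$\limsup_n\ \mathbb E_{\vartheta_n}\big\{n^{-1/2}h^T\bar s_{\vartheta_n}-\Delta_{n,\vartheta_n}(g)\big\}^2\le C\|g-g_h^*\|^2 .$$

**Theorem 1A** (Efficiency bound). *Assume **A1** and **A2**, and let $\vartheta$ be interior to $\Theta$.*

(a) *The matrix $I_*$ is positive definite. Under $P_\vartheta$, we have $n^{-1/2}\bar s_\vartheta\Rightarrow N(0,I_*)$ and, for every $h$,*
$$\log\frac{dP_{\vartheta+h/\sqrt n}}{dP_\vartheta}=n^{-1/2}h^T\bar s_\vartheta-\tfrac12h^TI_*h+o_P(1).$$

(b) *For every bowl-shaped loss $w$ and all estimators $\hat\vartheta(X,S)$,*
$$\lim_{r\to\infty}\liminf_n\sup_{|h|\le r}\ \sup_{\Sigma'\in\mathcal O(\Sigma)}\mathbb E_{\vartheta+h/\sqrt n,\,\Sigma'}\,w\{\sqrt n(\hat\vartheta-\vartheta)-h\}\ \ge\ \int w\,dN(0,I_*^{-1}).$$

(c) *With $d_h=h^T\nabla j_\vartheta/j_\vartheta^2$,*
$$h^T(I_0-I_*)h\ \ge\ \frac{\sigma_-^2\,\rho}{2\sigma_+^2(1+\sqrt\rho)^4}\iint st\,\{d_h(s)-d_h(t)\}^2\,dH(s)\,dH(t).$$
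*In particular, $(I_*^{-1})_{\beta\beta}>(I_0^{-1})_{\beta\beta}$ for every $\rho$, $H$ and $\vartheta$.*

The usual projection of the score off the nuisance scores does not detect this loss. A perturbation $\dot\Sigma$ carries information of order $m\|\dot\Sigma\|_F^2$ in $S$, but moves $J$ by only $O(\|\dot\Sigma\|_F)$ in Frobenius norm. The classical efficient information, with all of $\Sigma$ as a nuisance, is therefore $n\{I_0+o(1)\}$. Part (c) shows that this bound is unattainable.

### 3.2 Attaining the bound

Fix $k\ge1$ and set
$$T=\big(n^{-1}X^TS^aX\big)_{0\le a\le k},\qquad \mu(\vartheta)=\mathbb E_\vartheta T,\qquad \Omega(\vartheta)=\big(2n^{-1}\mathbb E\,\mathrm{tr}(S^aJS^bJ)\big)_{0\le a,b\le k}.$$
By Wick's formula, $\mu$, its Jacobian $\dot\mu$, and $\Omega$ depend on $\Sigma$ only through $\phi_n(\gamma)=n^{-1}\mathrm{tr}\,\Sigma^\gamma$. They are polynomials in finitely many values of $\phi_n$ and $\phi_n'$.

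**A3 Spectral moments:** There is an estimator $\hat\phi$, based on $\Lambda$, such that $\hat\phi-\phi_n$ and $\hat\phi'-\phi_n'$ are $o_P(n^{-1/2})$ uniformly on compact subsets of $[0,\infty)$.

This is trivial when the eigenvalues of $\Sigma$ are known. The methods of Mestre (2008) and Bai et al. (2010) give two further cases.

**Lemma 3.** *Under **A1** and **A2**, assumption **A3** holds with unknown eigenvalues if either (i) $\rho<1$, or (ii) $H_n$ and $H$ have exactly $r$ atoms, for a known $r$.*

**Definition 2** (One-step calibration). *Compute $\mu,\dot\mu,\Omega$ with $\hat\phi$ in place of $\phi_n$. Let $\tilde\vartheta$ minimize $\sum_{a=0}^1\{T_a-\mu_a(\vartheta)\}^2$ over $\Theta$. With all quantities evaluated at $\tilde\vartheta$, set*
$$\hat\vartheta_k=\tilde\vartheta+(\dot\mu^T\Omega^{-1}\dot\mu)^{-1}\dot\mu^T\Omega^{-1}(T-\mu).$$

This is an optimally weighted moment estimator in the sense of Hansen (1982). Its law is constant on $\mathcal O(\Sigma)$.

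**Theorem 2A** (Sharpness). *Under **A1**, **A2** and **A3**, for every sequence of true values $\vartheta_n\to\vartheta$,*
$$\sqrt n(\hat\vartheta_k-\vartheta_n)\Rightarrow N(0,I_k^{-1}),$$
*where $I_k\uparrow I_*$ as $k\to\infty$. Hence, for bounded continuous $w$, the bound in Theorem 1A(b) cannot be improved.*

**Remark 1. Known shape -** If $\beta$ is known, the same proofs give the sharp variance bound $1/(I_*)_{\tau\tau}$ for $\tau$. If $\beta$ is also an integer, only integer moments of $H_n$ are needed. These can be estimated with error $O_P(1/n)$ for every $\rho$ (Section A.4). This covers the reference panel model $\beta=2$, with no sparsity or block structure on $\Sigma$.

## 4. Calibration in the spiked model

With $o(n)$ spikes, $H$ is a point mass and Section 3 does not apply. We replace **A2** by the following assumption.

**A4 Spiked structure:** $\Sigma$ has $K$ eigenvalues in $(1,\ell]$ and its other eigenvalues equal $1$. Here $1\le K\le n/2$ and $\ell\in[\ell_-,\ell_+]\subset(1,\infty)$ may both depend on $n$.

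Define
$$\kappa=\frac Kn,\qquad \varepsilon=\ell-1-\sqrt{\rho_n},\qquad \delta=|\varepsilon|+\kappa^{1/3},\qquad \mathcal I=K\varepsilon_+^2+\frac{K^2}{n\delta}.$$
The number $\varepsilon$ is the signed distance from the phase transition. Constants in this section depend only on $\rho,\ell_\pm$ and $\Theta$.

**Theorem 1B** (Minimax lower bound). *Under **A1** and **A4**, for all large $n$ and every known $\tau\in T_0$,*
$$\inf_{\hat\beta}\ \sup_{\beta\in B_0}\ \sup_{\Sigma'\in\mathcal O(\Sigma)}\mathbb E(\hat\beta-\beta)^2\ge\frac{c}{1+\mathcal I}.$$

Equal spikes attain this bound. Let $\Sigma=I+(\ell-1)P$, where $P$ is an unknown projection of rank $K$, and put $\omega=j_\vartheta(\ell)-j_\vartheta(1)$.

**Definition 3** (Filtered calibration). *For a Lipschitz function $g$, let $D_g=\mathbb E\,\mathrm{tr}\{(P-\kappa I)g(S)\}$, which depends only on $g,n,m,K$ and $\ell$. Set*
$$\hat\omega=\frac{X^Tg(S)X-n^{-1}\|X\|^2\,\mathrm{tr}\,g(S)}{D_g}.$$
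*Let $\hat\tau$ be the point of $T_0$ nearest to $n^{-1}\|X\|^2-\kappa\hat\omega-1$. Let $\hat\beta$ minimize $|\ell-1+\hat\tau(\ell^\beta-1)-\hat\omega|$ over $B_0$.*

**Theorem 2B** (Minimax upper bound). *Assume **A1** and **A4**, with all spikes equal to $\ell$. For the explicit filter $g$ of Section A.7 and all large $n$, uniformly over $\vartheta\in\Theta$ and $P$,*
$$\mathbb E(\hat\beta-\beta)^2\le\frac{C}{1+\mathcal I},\qquad \mathbb E(\hat\tau-\tau)^2\le\frac Cn .$$

Table 1 lists the three main regimes.

Table 1: Calibration of the shape with $K$ equal spikes.

| Spike strength | Order of $\mathcal I$ | Consistency is possible if and only if |
|---|---|---|
| $\varepsilon\ge c>0$ | $K$ | $K\to\infty$ |
| $\varepsilon=O(\kappa^{1/3})$ | $K^{5/3}n^{-2/3}$ | $K/n^{2/5}\to\infty$ |
| $\varepsilon\le-c<0$ | $K^2/n$ | $K/n^{1/2}\to\infty$ |

**Remark 2. The role of the eigenvectors -** If $P$ were known, the information about $\beta$ would be of order $K$ in every row. The exponents $2/5$ and $1/2$ are thus due entirely to the unknown eigenvectors. For bounded $K$, no tuning rule estimates $\beta$, or the shrinkage weight on the spikes, consistently.

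## 5. Discussion

The scale of the prior can always be learned at the parametric rate in these models. The accuracy for the shape depends on how much the sample eigenvectors reveal, and is quantified by $I_*$ and $\mathcal I$.

Some cases remain open. The estimator in Theorem 2B uses $K$ and $\ell$, and we have not proved an adaptive version or a matching rate for unequal spikes. When $\rho\ge1$ and both $\beta$ and an unrestricted spectrum are unknown, Theorem 1A holds but we do not claim that it is attained. The proofs use Gaussianity, and we have not studied finite sample performance.

## Appendix A. Proofs

### A.1 Preliminary facts and proof of Lemma 1

Write $S=\Sigma^{1/2}YY^T\Sigma^{1/2}$, where $Y$ is $n\times m$ with independent $N(0,1/m)$ entries. We use three standard facts.

**(F1)** If $|\Phi(S)-\Phi(S')|\le a\|S-S'\|_F$, the Gaussian Poincaré inequality gives $\mathrm{Var}\,\Phi(S)\le Ca^2/n$. Also, $\|g(S)-g(S')\|_F\le\mathrm{Lip}(g)\|S-S'\|_F$. Hence the trace of a fixed product of matrices $g(S)$, with $g\in\mathcal G$, and bounded functions of $\Sigma$ has variance $O(1)$.

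**(F2)** The norm $\|S\|$ has bounded moments, and exceeds any fixed number larger than $\sigma_+(1+\sqrt\rho)^2$ with exponentially small probability. After truncation, polynomials can therefore be treated as members of $\mathcal G$. By Wick's formula, $n^{-1}\mathbb E\,\mathrm{tr}\{S^af_1(\Sigma)S^bf_2(\Sigma)\}$ is a polynomial in $\rho_n$, $1/m$ and the $H_n$-integrals of $t^i,t^if_1,t^if_2,t^if_1f_2$. With (F1) and Weierstrass approximation, this gives the limits (1), also along $\vartheta_n\to\vartheta$.

**(F3)** For a matrix $A$ independent of $X$, put $Q(A)=X^TAX-\mathrm{tr}(AJ)$. Then $\mathbb EQ(A)=0$ and $\mathbb E|Q(A)|^p\le C\,\mathbb E\|A\|_F^p$ for $p=2,4$. Given $S$, the variable $Q(g(S))$ is a sum of independent centered $\chi^2_1$ variables with bounded weights. Lyapunov's theorem and (F1) give $\Delta_{n,\vartheta_n}(g)\Rightarrow N(0,\langle g,g\rangle)$ under $\vartheta_n$. By linearity, the convergence is joint over finitely many $g$.

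**Proof of Lemma 1.** When $\Sigma=I$, the matrix $V$ is Haar distributed and independent of $\Lambda$. The likelihood ratio of a general $\Sigma$ is proportional to $\exp[-\frac m2\mathrm{tr}\{S(\Sigma^{-1}-I)\}]$, which proves the first claim.

Let $U$ be an independent Haar matrix. Given $U$, the pair $(UX,USU^T)$ is distributed as data from $U\Sigma U^T$. It equals $(U'x,U'\Lambda U'^T)$, where $U'=UV$ is Haar and independent of $(\Lambda,x)$. Apply the original estimator to this pair. ∎

### A.2 Proof of Lemma 2

We subtract from the complete data score a variable whose conditional mean given $(\Lambda,x)$ is exactly zero. It is constructed by integration by parts on the orthogonal group, the device behind Schwinger–Dyson equations (Collins et al., 2009).

Write all matrices in the basis $V$, so that $\Sigma$ now stands for $V^T\Sigma V$ and $Q(A)=x^TAx-\mathrm{tr}(AJ)$. At the parameter $\vartheta_n$, put
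$$B=\Sigma^{-1},\qquad D=J^{-1}\dot J_hJ^{-1},\qquad G=g(\Lambda),\qquad N=J(D-G).$$
The score of $(\Lambda,V,x)$ in the direction $h$ is $Q(D)/2$, so $h^T\bar s=\frac12\mathbb E\{Q(D)\mid\Lambda,x\}$. By (F1), $\mathbb E\{Q(G)\mid\Lambda,x\}$ differs from $2\sqrt n\,\Delta_{n,\vartheta_n}(g)$ by $O(1)$ in $L^2$. It therefore suffices to prove
$$\limsup_n n^{-1/2}\big\|\mathbb E\{Q(D-G)\mid\Lambda,x\}\big\|_{L^2}\le C\|g-g_h^*\|.\tag{2}$$

**Step 1: an identity given $\Lambda$.** Let $E_{ik}=e_ie_k^T-e_ke_i^T$. Define $\partial_{ik}f(V)=\frac d{dt}f(Ve^{tE_{ik}})|_{t=0}$, with $\Lambda$ and $x$ held fixed. Any matrix function $M$ of $\Sigma$ satisfies $\partial_{ik}M=[M,E_{ik}]$, and $\partial_{ik}f$ has Haar integral zero. Lemma 1 gives
$$\mathbb E\{\partial_{ik}f+m(\lambda_i-\lambda_k)B_{ik}f\mid\Lambda\}=0.\tag{3}$$
Take $f=B_{ik}$ and write $\psi_i=\mathbb E(B_{ii}\mid\Lambda)$. Then
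$$m(\lambda_i-\lambda_k)\,\mathbb E(B_{ik}^2\mid\Lambda)=\psi_k-\psi_i.\tag{4}$$
In particular, $\psi_i$ is nondecreasing in $i$. It lies in $[0,1/\sigma_-]$.

**Step 2: an identity given $(\Lambda,x)$.** Given $(\Lambda,x)$, the density of $V$ is
$$p\propto\exp\{-\tfrac m2\mathrm{tr}(\Lambda B)-\tfrac12x^TJ^{-1}x\}.$$
Let $\chi=\mathrm{diag}(\chi_i)$ be a function of $\Lambda$. Put $u=Nx$, and consider the antisymmetric matrix $A=\chi(ux^T-xu^T)\chi$. The variable
$$\Xi_\chi=-\sum_{i<k}\big(\partial_{ik}A_{ik}+A_{ik}\,\partial_{ik}\log p\big)$$
satisfies $\mathbb E(\Xi_\chi\mid\Lambda,x)=0$. We compute its two parts.

First,
$$\begin{aligned}-\sum_{i<k}A_{ik}\partial_{ik}\log p&=\tfrac m2\mathrm{tr}(A[\Lambda,B])+x^TJ^{-1}Ax\\&=m\,x^T\chi[\Lambda,B]\chi Nx+(x^TJ^{-1}\chi Nx)(x^T\chi x)-(x^TJ^{-1}\chi x)(x^T\chi Nx).\end{aligned}$$

Second, $\partial_{ik}N=[N,E_{ik}]+J[G,E_{ik}]$. For $i\ne k$ this gives
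$$(\partial_{ik}u)_i=N_{ii}x_k-N_{ik}x_i-u_k+(G_{ii}-G_{kk})(J_{ii}x_k+J_{ik}x_i).$$
We have $\sum_{i<k}\partial_{ik}A_{ik}=\sum_{i\ne k}\chi_i\chi_kx_k(\partial_{ik}u)_i$. The terms containing $J_{ik}$ cancel by antisymmetry, leaving
$$\sum_{i<k}\partial_{ik}A_{ik}=\mathrm{tr}(\chi N)\,x^T\chi x-\mathrm{tr}(\chi)\,x^T\chi Nx+x^T(\chi^2N-\chi N\chi+\Gamma_\chi)x,$$
where $\Gamma_\chi=\mathrm{tr}(\chi GJ)\chi-\mathrm{tr}(\chi J)\chi G$. Combining the two parts,
$$\Xi_\chi=(x^T\chi x)\,Q(J^{-1}\chi N)-(x^T\chi Nx)\,Q(J^{-1}\chi)+x^TR_\chi x,\tag{5}$$
$$R_\chi=m\chi[\Lambda,B]\chi N+(\chi N\chi-\chi^2N)-\Gamma_\chi .\tag{6}$$

**Step 3: localization in the spectrum.** Fix $\eta\in(0,1)$. Let $\chi^b(\lambda)=(1-|\lambda/\eta-b|)_+$, where $b$ ranges over the finitely many integers with $\pi_b=\int\chi^b\,dF>0$. These functions sum to at most one everywhere, and to one $F$-almost everywhere. We also write $\chi^b$ for the matrix $\chi^b(\Lambda)$. Define
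$$\alpha_b=\lim\frac{\mathrm{tr}(\chi^bJ)}n\ge\sigma_-\pi_b,\qquad c_b=\lim\frac{\mathrm{tr}(\chi^bNJ)}{n\alpha_b}=\frac{2\langle\chi^b,g_h^*-g\rangle}{\alpha_b},$$
and
$$\Xi=\sum_b\frac{\Xi_{\chi^b}}{n\alpha_b},\qquad R=\sum_b\frac{R_{\chi^b}}{n\alpha_b},\qquad f_\eta=\sum_bc_b\chi^b.$$
By (F3), $x^T\chi^bx/(n\alpha_b)\to1$ and $x^T\chi^bNx/(n\alpha_b)\to c_b$ in $L^4$. The factors $Q(\cdot)$ in (5) are $O(\sqrt n)$ in $L^4$. Moreover, $\mathbb E\|I-\sum_b\chi^b\|_F^2=o(n)$. Thus
$$\Xi=Q(D-G)-Q(J^{-1}f_\eta(\Lambda))+Q(R)+\mathrm{tr}(RJ)+o_{L^2}(\sqrt n).\tag{7}$$

**Step 4: the three error terms.** We begin with $\mathrm{tr}(RJ)$. Since $\mathrm{tr}(\Gamma_\chi J)=0$ and $\lambda\chi^b(\lambda)\in\mathcal G$, (F1) gives $\mathrm{Var}\,\mathrm{tr}(RJ)=O(1)$. Taking expectations in (7) shows that its mean is $o(\sqrt n)$. Hence $\mathrm{tr}(RJ)=o_{L^2}(\sqrt n)$.

Next, by Jensen's inequality,
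$$\|f_\eta\|^2\le\sum_bc_b^2\pi_b\le\sigma_-^{-1}\sum_bc_b^2\alpha_b=2\sigma_-^{-1}\langle f_\eta,g_h^*-g\rangle .$$
So $\|f_\eta\|\le C\|g-g_h^*\|$, with $C$ independent of $\eta$ and $g$.

Finally, we bound the contributions to $R$ of the three terms in (6). The middle term contributes $O(n^{-1/2})$ in Frobenius norm. The last term contributes a diagonal matrix whose entries are bounded by
$$2\eta\,\mathrm{Lip}(g)\max_b\frac{\mathrm{tr}(\chi^bJ)}{n\alpha_b}.$$
For the first term, note that at most two of the $\chi^b$ are nonzero at any point. Let $o_b$ be the oscillation of $\psi_i$ over $\{i:\chi^b(\lambda_i)>0\}$. Monotonicity of $\psi_i$ gives $\sum_bo_b\le2/\sigma_-$. By (4),
$$\begin{aligned}\mathbb E\Big(\Big\|\sum_b\frac{m\chi^b[\Lambda,B]\chi^b}{n\alpha_b}\Big\|_F^2\,\Big|\,\Lambda\Big)&\le2\sum_b\sum_{i,k}\frac{\chi^b(\lambda_i)\chi^b(\lambda_k)}{(n\alpha_b)^2}\,m|\lambda_i-\lambda_k||\psi_i-\psi_k|\\&\le\frac{8m\eta}{\sigma_-}\max_b\Big(\frac{\mathrm{tr}\,\chi^b}{n\alpha_b}\Big)^2 .\end{aligned}$$
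For fixed $\eta$, both maxima are bounded, and they converge in probability to limits at most $1$ and $\sigma_-^{-2}$ respectively. Since $\|N\|\le C_g$, we obtain $\limsup n^{-1}\mathbb E\|R\|_F^2\le C_g\eta$, with $C_g$ independent of $\eta$.

Now condition (7) on $(\Lambda,x)$ and apply (F3). The left side of (2) is at most $C\|g-g_h^*\|+C_g\sqrt\eta$. Let $\eta\to0$. ∎

### A.3 Proof of Theorem 1A

**Statement (a).** Put $\phi(\gamma)=\int t^\gamma dH$. The map $h\mapsto2(L_h(1),L_h(\lambda))$ is the differential of
$$\vartheta\mapsto\big(\tau\phi(\beta),\ \tau\phi(\beta+1)\big).\tag{8}$$
Since $H$ is not a point mass, $(\log\phi)''>0$. So (8) is injective and has a nonsingular differential. Thus $L_h\neq0$ for $h\neq0$, and $I_*$ is positive definite. Lemma 2 and (F3), with $g\to g_h^*$, give $n^{-1/2}\bar s_\vartheta\Rightarrow N(0,I_*)$.

Let $\vartheta_t=\vartheta+th/\sqrt n$. The log likelihood ratio equals $\int_0^1n^{-1/2}h^T\bar s_{\vartheta_t}\,dt$. Put
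$$r_t=n^{-1/2}h^T\bar s_{\vartheta_t}-\Delta_{n,\vartheta_t}(g).$$
The $\chi^2$ divergence of $P_\vartheta$ from $P_{\vartheta_t}$ is at most that between the two Gaussian laws of $X$. The latter is bounded, because their $n$ variances differ by $O(n^{-1/2})$ in a common eigenbasis. Hence $\mathbb E_\vartheta|r_t|\le C(\mathbb E_{\vartheta_t}r_t^2)^{1/2}$, and the right side is bounded uniformly in $n$ and $t$. Lemma 2 and Fatou's lemma give
$$\limsup_n\mathbb E_\vartheta\int_0^1|r_t|\,dt\le C\|g-g_h^*\|.$$
Also, $\Delta_{n,\vartheta_t}(g)=\Delta_{n,\vartheta}(g)-tL_h(g)+o(1)$ uniformly in $t$. The log likelihood ratio therefore differs from $n^{-1/2}h^T\bar s_\vartheta-\frac12L_h(g)$ by at most $C\|g-g_h^*\|+o(1)$ in $L^1(P_\vartheta)$. Let $g\to g_h^*$.

**Statement (b).** Combine (a) and Lemma 1 with the Hájek–Le Cam local asymptotic minimax theorem (van der Vaart and Wellner, 1996, Theorem 3.11.5).

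**Statement (c).** Let $D=d_h(\Sigma)$. Expanding the square gives
$$h^T(I_0-I_*)h=\inf_{g\in\mathcal G}\lim\frac{\|J^{1/2}\{D-g(S)\}J^{1/2}\|_F^2}{2n}.$$
Since $g(S)$ commutes with $S\succeq0$, we have $\|[D,S]\|_F\le\|S\|\,\|D-g(S)\|_F$. If $\sigma_i$ are the eigenvalues of $\Sigma$, then
$$\mathbb E\|[D,S]\|_F^2=m^{-1}\sum_{i,k}\sigma_i\sigma_k\{d_h(\sigma_i)-d_h(\sigma_k)\}^2 .$$
The inequality now follows from (F1), (F2) and $J\succeq\sigma_-I$.

Take $h=I_0^{-1}e_\beta$. Then $\int d_h(t)t^\beta dH=2e_\tau^TI_0h=0$, while $d_h\ne0$ in $L^2(H)$. So $d_h$ is not $H$-almost everywhere constant, and $h^TI_*h<h^TI_0h$. Consequently,
$$(I_*^{-1})_{\beta\beta}\ge\frac{h_\beta^2}{h^TI_*h}>\frac{h_\beta^2}{h^TI_0h}=(I_0^{-1})_{\beta\beta}.\qquad∎$$

### A.4 Proofs of Theorem 2A and Lemma 3

**Proof of Theorem 2A.** We have $\mu_0=\phi_n(1)+\tau\phi_n(\beta)$ and $\mu_1=\phi_n(2)+\tau\phi_n(\beta+1)$. The properties of (8), together with (F3) and **A3**, give $\tilde\vartheta-\vartheta_n=O_P(n^{-1/2})$.

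At $\tilde\vartheta$, the estimated matrices satisfy $\Omega\to4(\langle\lambda^a,\lambda^b\rangle)_{a,b}$ and $\dot\mu h\to2(L_h(\lambda^a))_a$ in probability. The first limit is invertible, since $F$ has a nonzero density on $(0,\infty)$ (Silverstein and Choi, 1995). By (F3), it is also the limiting covariance of the asymptotically normal vector $\sqrt n(T-\mathbb E_{\vartheta_n}T)$. A Taylor expansion and **A3** give
$$\hat\vartheta_k-\vartheta_n=(\dot\mu^T\Omega^{-1}\dot\mu)^{-1}\dot\mu^T\Omega^{-1}(T-\mathbb E_{\vartheta_n}T)+o_P(n^{-1/2}).$$
This proves the limit law with $I_k=\lim\dot\mu^T\Omega^{-1}\dot\mu$. The number $h^TI_kh$ is the squared length of the $\langle\cdot,\cdot\rangle$-projection of $g_h^*$ on the polynomials of degree at most $k$. Polynomials are dense in $L^2(F)$, so $I_k\uparrow I_*$. ∎

**Proof of Lemma 3, case (i).** Let $\mathcal C$ be a positively oriented rectangle crossing the real axis at $z_-\in(0,\sigma_-(1-\sqrt\rho)^2)$ and $z_+>\sigma_+(1+\sqrt\rho)^2$. Put $1/\hat u(z)=m^{-1}\mathrm{tr}(z-Y^T\Sigma Y)^{-1}$, which is a function of $\Lambda$. Its deterministic equivalent $u=u_n(z)$ solves the Marchenko–Pastur equation
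$$z=u+\rho_nu\int\frac t{u-t}\,dH_n(t),\tag{9}$$
and $\mathrm{Im}\,u$ has the sign of $\mathrm{Im}\,z$. By Bai and Silverstein (2004, Lemma 1.1), $\sup_{\mathcal C}|1/\hat u-1/u_n|=O_P(1/n)$.

The right side of (9) is increasing on $(0,\sigma_-(1-\sqrt{\rho_n}))$ and on $(\sigma_+(1+\sqrt{\rho_n}),\infty)$. For large $n$, the images of these intervals contain $z_-$ and $z_+$. On such increasing branches $u_n$ is the inverse of (9) (Silverstein and Choi, 1995). So $z_-\le u_n(z_-)<\sigma_-$ and $u_n(z_+)>\sigma_+$.

It follows that $u_n(\mathcal C)$ winds once around $[\sigma_-,\sigma_+]$ and stays in a fixed compact subset of $\mathbb C\setminus(-\infty,0]$. Cauchy's formula, (9) and integration by parts give
$$\phi_n(\gamma)=\frac1{2\pi i\rho_n}\oint_{\mathcal C}u_n^{\gamma-2}(z-u_n)u_n'\,dz=\frac1{2\pi i\rho_n}\oint_{\mathcal C}\frac{1-u_n^{\gamma-1}}{\gamma-1}\,dz .$$
The last integrand is entire in $\gamma$. Replacing $u_n$ by $\hat u$ defines $\hat\phi$, and both errors in **A3** are $O_P(1/n)$.

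**Case (ii).** By (F1) and (F2), $n^{-1}\mathrm{tr}\,S^a$ equals $\phi_n(a)$ plus a polynomial in $\rho_n,\phi_n(1),\dots,\phi_n(a-1)$, up to $O_P(1/n)$. Solving recursively estimates each integer moment with that error. The map from $r$ distinct atoms and their positive weights to the first $2r-1$ moments is injective, with a nonsingular confluent Vandermonde Jacobian. Moment fitting thus estimates the atoms and weights with error $O_P(1/n)$. Plug these into $\phi_n$. ∎

### A.5 Preliminary bounds for the spiked model

From here on, write $\rho$ for $\rho_n$, let $P$ project on the spiked eigenspace, and set $\zeta=n^{-3/7}$. In an eigenbasis of $\Sigma$, split $Y$ into its $K$ spiked rows $Y_1$ and its remaining rows $Y_2$.

We use two consequences of Bloemendal et al. (2014, Theorems 2.5 and 2.10). Let $Y'$ be $Y$ or $Y_2$. Let it have $n'$ rows, ratio $\rho'=n'/m$, and singular values $s_k$, padded with zeros. With probability $1-O(n^{-2})$,
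$$c(k/n)^{2/3}-\zeta\le1+\sqrt{\rho'}-s_k\le C(k/n)^{2/3}+\zeta\quad\text{for all }k\le n'.\tag{10}$$
For $k>\min(n',m)/2$, this follows from monotonicity after adjusting the constants. Also, for any given bounded $z\ge(1+\sqrt{\rho'})^2+n^{-1/2}$, with the same probability,
$$\big|m^{-1}\mathrm{tr}(z-Y'^TY')^{-1}-1/u\big|\le n^{-1/3},\tag{11}$$
where $u>1+\sqrt{\rho'}$ solves
$$z-(1+\sqrt{\rho'})^2=\frac{(u-1-\sqrt{\rho'})^2}{u-1}.\tag{12}$$

**Lemma A.** *Under **A1** and **A4**, with probability $1-O(n^{-2})$, every unit vector $v$ satisfies*
$$\sqrt{v^TSv}\le1+\sqrt\rho+\tfrac12\varepsilon q-cq^2+C\kappa^{2/3}+\zeta,\qquad q=\|Pv\|^2.$$

**Proof of Lemma A.** Fix $q$. By convexity, $\sqrt{v^TSv}$ is at most the supremum of $\|Y^Ty\|$ over the set where $\|Py\|^2=\ell q$ and $\|(I-P)y\|^2=1-q$. The Chevet–Gordon inequality (Davidson and Szarek, 2001) bounds the expected supremum by the radius of this set plus $m^{-1/2}$ times its Gaussian width. This is at most
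$$\sqrt{1+(\ell-1)q}+\sqrt{\rho(1-q)}+\sqrt{\ell\rho\kappa q}\le1+\sqrt\rho+\tfrac12\varepsilon q-\tfrac18\sqrt\rho\,q^2+C\sqrt{\kappa q}.$$
By Young's inequality, the last term is at most $\sqrt\rho\,q^2/16+C\kappa^{2/3}$. By Gaussian concentration, the supremum exceeds its mean by $\zeta/2$ with probability at most $\exp(-cn^{1/7})$.

Take a union bound over a grid of values of $q$ with mesh $n^{-2}$. Every unit vector is within $O(1/n)$ of one whose $q$ lies on the grid, and $\|S\|\le C$ outside an exponentially unlikely event. ∎

### A.6 Proof of Theorem 1B

By Lemma 1 and the van Trees inequality (Gill and Levit, 1995), it suffices to show that the Fisher information $I(\beta)$ of $(\Lambda,x)$ is at most $C(1+\mathcal I)$. We work in the basis $V$ and put $M=I-\Sigma^{-1}$, so that $0\preceq M\preceq P$.

**Step 1: reduction to diagonal entries.** The columns of $V$ have independent uniform signs. Hence $(\Lambda,|x_1|,\dots,|x_n|)$ is sufficient for $\beta$. Write
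$$x=\sqrt{1+\tau}\,(\xi+a),\qquad a=\{J/(1+\tau)-I\}^{1/2}\xi',$$
with independent standard Gaussian vectors $\xi,\xi'$. Revealing $V$ and $\xi'$ can only increase the information, and the law of $(\Lambda,V,\xi')$ is free of $\beta$. Given these variables, the rescaled $|x_i|$ are independent with laws $|N(a_i,1)|$.

For $y\sim N(t,1)$, the score of $|y|$ with respect to $t^2$ is $y\tanh(ty)/(2t)-1/2$. Its derivative in $y$ is bounded in absolute value by $\min(|y|,1/|t|)$. By the Poincaré inequality, its variance is at most $\min(1+t^2,t^{-2})\le2$. Thus
$$I(\beta)\le8\sum_i\mathbb E(a_i\,\partial_\beta a_i)^2.$$
Given $V$, the vectors $a$ and $\partial_\beta a$ are centered Gaussian with covariances at most $CM$. Indeed, $j_\vartheta(t)-j_\vartheta(1)\asymp t-1$ and $|\partial_\beta j_\vartheta(t)|\le C(t-1)$ on $[1,\ell_+]$. Therefore
$$I(\beta)\le C\sum_k\mathbb EM_{kk}^2 .$$

**Step 2: comparison with partial sums.** For $i<k$, apply (3) to $f=M_{ik}M_{kk}$. Since $B_{ik}=-M_{ik}$,
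$$\mathbb E\{(M_{ii}-M_{kk})M_{kk}+2M_{ik}^2\}=\mathbb E\{m(\lambda_i-\lambda_k)M_{ik}^2M_{kk}\}\ge0 .$$
As $M_{ik}^2\le M_{ii}M_{kk}$, we get $\mathbb EM_{kk}^2\le3\,\mathbb EM_{ii}M_{kk}$ for all $i\le k$. Averaging over $i$ and applying the Cauchy–Schwarz inequality gives
$$\mathbb EM_{kk}^2\le9k^{-2}\,\mathbb E\Big(\sum_{i\le k}M_{ii}\Big)^2.$$
Let $q_k$ be the maximum of $\|Pv\|^2$ over unit vectors in the span of the first $k$ sample eigenvectors. Then $\sum_{i\le k}M_{ii}\le\min(k,K)q_k$, and so
$$I(\beta)\le C\sum_kw_k\,\mathbb Eq_k^2,\qquad w_k=\min(1,K/k)^2.\tag{13}$$

**Step 3: summation.** Put $t_k=\{\max(k,K)/n\}^{2/3}$. Since $\Sigma\succeq I$, we have $\lambda_k\ge s_k(Y)^2$. Apply Lemma A to the vector attaining $q_k$, and use (10). For all $k$,
$$cq_k^2-\tfrac12\varepsilon q_k\le C(t_k+\zeta),\tag{14}$$
outside an event that contributes $o(1)$ to (13). Hence $q_k^2\le C(\varepsilon_+^2+t_k+\zeta)$. Since $\sum w_k\le2K$ and $\sum w_kt_k\le CK\kappa^{2/3}$,
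$$I(\beta)\le C(1+K\varepsilon_+^2+K\kappa^{2/3}+K\zeta).$$
If $K\le n^{2/5}$, the last two terms are at most one, and we are done. Otherwise $\zeta\le\kappa^{2/3}\le t_k$. If also $\varepsilon\ge-\kappa^{1/3}$, then $K\kappa^{2/3}\le2\mathcal I$, and we are done again.

In the remaining case, $\varepsilon<-\kappa^{1/3}$, and (14) also gives $q_k\le Ct_k/|\varepsilon|$. Split (13) at $k_0=n|\varepsilon|^3>K$:
$$\sum_{k\le k_0}\frac{w_kt_k^2}{\varepsilon^2}+\sum_{k>k_0}w_kt_k\le C\frac{K^2k_0^{1/3}}{n^{4/3}\varepsilon^2}+C\frac{K^2}{n^{2/3}k_0^{1/3}}=\frac{2CK^2}{n|\varepsilon|}\le4C\mathcal I.\qquad∎$$

### A.7 Proof of Theorem 2B

Here $J=j_\vartheta(1)I+\omega P$. Given $S$, the numerator of $\hat\omega$ has mean $\omega\,\mathrm{tr}\{(P-\kappa I)g(S)\}$ and variance at most $C\,\mathrm{tr}\,g(S)^2$. Since $\|P-\kappa I\|_F^2\le K$, (F1) gives
$$\mathbb E(\hat\omega-\omega)^2\le C\,\mathcal V(g),\qquad \mathcal V(g)=\frac{\mathbb E\,\mathrm{tr}\,g(S)^2+\kappa\,\mathrm{Lip}(g)^2}{D_g^2}.$$
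Definition 3 then yields
$$\mathbb E(\hat\tau-\tau)^2\le C\{n^{-1}+\kappa^2\mathcal V(g)\},\qquad|\hat\beta-\beta|\le C(|\hat\omega-\omega|+|\hat\tau-\tau|).$$

For $g(\lambda)=\lambda$, we have $D_g=K(\ell-1)(1-\kappa)$ and $\mathcal V(g)\le Cn/K^2$. This filter proves the theorem when $\mathcal I\le1$, because $B_0$ is bounded.

Suppose that $\mathcal I>1$. Since $cK^2/n\le\mathcal I\le Cn$, it suffices to find $g$ with $\mathcal V(g)\le C/\mathcal I$. From $K\le n\delta^3$ we get $1<\mathcal I\le2n\delta^5$. In particular,
$$\zeta=o(\delta^2),\qquad n^{-1/3}=o(\delta).$$
Let $A\ge1$ be a large constant and $\delta_0\le1$ a small one, both chosen below. If $\varepsilon\le A\kappa^{1/3}$, then $\mathcal I\asymp K^2/(n\delta)$. Otherwise $\delta\asymp\varepsilon$ and $\mathcal I\asymp K\varepsilon^2$.

We record a computation used in two of the cases. Let $\rho'=\rho(1-\kappa)$, and take $z$ with $z-(1+\sqrt{\rho'})^2\asymp\delta^2$. Condition on a matrix $Y_2$ satisfying (10) and (11). Then $z-Y_2Y_2^T\succ0$, and its Schur complement in $z-S$ is $z(I-\Psi)$, where
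$$\Psi=\ell\,Y_1(z-Y_2^TY_2)^{-1}Y_1^T.$$
By (10), $\mathrm{tr}(z-Y_2^TY_2)^{-2}\le Cn+C\sum_k\{\delta^2+(k/n)^{2/3}\}^{-2}\le Cn/\delta$. Integrating over $Y_1$, with $u$ as in (12), we obtain
$$\mathbb E(\Psi\mid Y_2)=\{\ell/u+o(\delta)\}I,\qquad\mathbb E\big(\|\Psi-\mathbb E(\Psi\mid Y_2)\|_F^2\mid Y_2\big)\le\frac{CK^2}{n\delta}.\tag{15}$$
The events on which (10), (11) or Lemma A fail contribute negligibly to all expectations below.

**Case 1: $\varepsilon\le A\kappa^{1/3}$ and $\delta\ge\delta_0$.** The filter $g(\lambda)=\lambda$ gives $\mathcal V(g)\le Cn/K^2\le C/\mathcal I$.

**Case 2: $\varepsilon\le A\kappa^{1/3}$ and $\delta<\delta_0$.** Take
$$z=(1+\sqrt\rho+C_1\delta^2)^2,\qquad g(\lambda)=1/\max(z-\lambda,\delta^2).$$
By Lemma A, a large constant $C_1$ ensures $\lambda_1\le z-\delta^2$, so that $g(S)=(z-S)^{-1}$. Interlacing gives $\lambda_{k+K}\le s_k(Y_2)^2$. With (10) and $K\le n\delta^3$, this yields
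$$\mathbb E\,\mathrm{tr}\,g(S)\le Cn,\qquad\mathbb E\,\mathrm{tr}\,g(S)^2\le Cn/\delta,\qquad\kappa\,\mathrm{Lip}(g)^2\le\delta^{-5}\le2n.$$

By (12), $u\le\ell+C\delta$. By (15), the conditional variance of $K^{-1}\mathrm{tr}\,\Psi$ is at most $C\kappa/\delta\le C\delta^2$. So with probability at least $1/2$ we have both $I-\Psi\succ0$ and $K^{-1}\mathrm{tr}(I-\Psi)\le C\delta$. On that event,
$$\mathrm{tr}\{Pg(S)\}=z^{-1}\mathrm{tr}(I-\Psi)^{-1}\ge\frac{K^2}{z\,\mathrm{tr}(I-\Psi)}\ge\frac{cK}\delta .$$
Since $g\ge0$, it follows that $D_g\ge cK/\delta-CK$, with constants independent of $\delta_0$. For small $\delta_0$ we conclude that $\mathcal V(g)\le Cn\delta/K^2\le C/\mathcal I$.

**Case 3: $\varepsilon>A\kappa^{1/3}$.** Define $z$ by (12) with $u=\ell-\varepsilon/2$. Let $z_0$ be the midpoint of $(1+\sqrt{\rho'})^2$ and $z$. Let $g$ equal $0$ below $z_0$, equal $1$ above $z$, and be linear in between. By interlacing and (10), at most $K$ eigenvalues of $S$ exceed $z_0$. Therefore
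$$\mathbb E\,\mathrm{tr}\,g(S)^2\le\mathbb E\,\mathrm{tr}\,g(S)\le2K,\qquad\kappa\,\mathrm{Lip}(g)^2\le CK/(n\varepsilon^4)\le CK.$$

By the inertia formula for Schur complements, $S$ has as many eigenvalues above $z$ as $\Psi$ has above $1$. Since $\ell/u\ge1+c\varepsilon$, (15) shows that the expected number of eigenvalues of $\Psi$ not exceeding $1$ is at most $CK^2/(n\varepsilon^3)\le CK/A^3$. For large $A$, with probability at least $3/4$, at least $K/2$ eigenvalues of $S$ exceed $z$.

Also $\sqrt z\ge1+\sqrt\rho+c\varepsilon^2-C\kappa$. By Lemma A, each corresponding eigenvector $v$ satisfies
$$\tfrac12\varepsilon\|Pv\|^2\ge c\varepsilon^2-C\kappa^{2/3}-\zeta .$$
The constants here do not depend on $A$, so $\|Pv\|^2\ge c\varepsilon$ when $A$ is large. Thus $D_g\ge c'K\varepsilon-2K\kappa\ge c'K\varepsilon/2$, and $\mathcal V(g)\le C/(K\varepsilon^2)\le C/\mathcal I$. ∎
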